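\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\KL}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MR}{\mathcal{M}_R}

\begin{document}
\title{Minimum Redundancy Coding for Uncertain Sources via Gibbs' Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose a prefix code is needed for a finite source whose distribution is known only to lie within relative entropy $R>0$ of a nominal distribution $\mu$. Baer, Rezaei and Charalambous reduced minimax average redundancy, and the related utility of Gawrychowski and Gagie, to exponential Huffman coding in cases where an exponential tilt of $\mu$ reaches divergence $R$. We derive this reduction from one use of Gibbs' inequality and one comparison with an optimal code. No moment inequality, duality theorem, differentiation or limiting property of Huffman codes is needed. The precise hypothesis is that a tilt belonging to some minimax code reaches divergence $R$. For the Gawrychowski--Gagie utility, this holds at all radii below the threshold given by those authors. For average redundancy, it holds below that threshold if also $R\le-\log\max_i\mu_i$; a four-symbol example shows that the threshold alone does not make the reduction true. The same inequality yields their solution for maximal pointwise redundancy.
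\end{abstract}

\section{Introduction}

\subsection{Preliminaries}

A Huffman code is optimal for the distribution from which it is built. When that distribution $\mu$ is only an estimate, one may prefer a code which does well against every nearby distribution $\nu$. Baer, Rezaei and Charalambous \cite{BRC} found that, when nearness is measured by relative entropy, this leads to a Huffman problem with an exponential cost. This paper gives a short, self-contained proof of their reduction.

The source alphabet is $\{1,\ldots,M\}$ and the code alphabet has $D$ letters, with $M,D\ge2$. Logarithms are natural unless a base is shown. The possible sources form the compact set
\[
\MR=\{\nu:\KL(\nu\|\mu)\le R\},\qquad
\KL(\nu\|\mu)=\sum_i\nu_i\log\frac{\nu_i}{\mu_i}.
\]
We take $R>0$, since $R=0$ is ordinary Huffman coding. Symbols with $\mu_i=0$ never occur, so we assume all $\mu_i>0$. A \emph{code} is a vector $\ell$ of positive integers with $\sum_iD^{-\ell_i}\le1$.

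The only fact from information theory that we need is Gibbs' inequality: $\KL(\nu\|q)\ge0$ for probability vectors $\nu$ and $q$, with equality if and only if $\nu=q$.

\subsection{Objectives}

Given a code $\ell$, let
\[
g_i=\log\bigl(\mu_iD^{\ell_i}\bigr)
\]
be the nominal pointwise redundancy of symbol $i$, in nats. Three objectives are treated in \cite{BRC}.

\emph{(Average) Minimax Redundancy}: The redundancy $(\log D)\E_\nu(\ell)-\mathbb{H}(\nu)$, where $\mathbb{H}$ is entropy, equals $\KL(\nu\|\mu)+\E_\nu(g)$. The quantity to minimize is thus
\[
F(\ell)=\max_{\nu\in\MR}\bigl(\KL(\nu\|\mu)+\E_\nu(g)\bigr).
\]

\emph{Gawrychowski--Gagie Utility}: Here the code is not charged for the divergence term, which leaves
\[
G(\ell)=\max_{\nu\in\MR}\E_\nu(g).
\]
Section~\ref{avg} handles $F$ and $G$ together.

\emph{Maximal Minimax Redundancy}: Here the code is judged by its worst symbol, through
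\[
P(\ell)=\max_{\nu\in\MR}\max_k\,(\ell_k+\log_D\nu_k).
\]
This is the subject of Section~\ref{pointwise}.

Every objective in this paper tends to infinity with $\max_i\ell_i$, so its minimum over codes is attained.

\subsection{Literature Review}

The reduction, the tilted distribution and the threshold used below are due to \cite{BRC}. An analogous reduction for average length was obtained earlier from large deviations duality \cite{RC}. The exponential objective was posed by Nath \cite{Nath}. It is minimized by the algorithm of \cite{HKT,Parker,Humblet}, and its behavior for large exponents is analyzed in \cite{Baer}. The utility $G$ over the whole simplex is from \cite{GG}.

It is well known that an exponential tilt maximizes a linear function over a relative entropy ball, and that the maximum has a one-parameter dual formula; see \cite{AJ,BC} and the survey \cite{KSW}. Exchanging such a parameter with a discrete decision is also a familiar device in robust optimization \cite{BS}. We claim neither idea as new, and we prove what we use of them. In particular, inequality (\ref{key}) below is the classical Gibbs variational bound, and is \cite[eq.~(10)]{BRC} with a nonnegative term dropped.

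The only derivation of the coding result that we know of is the one in \cite{BRC}. It splits redundancy into three terms and applies Lyapunov's moment inequality to one of them. To find the exponent, it invokes the large-exponent theorem of \cite{Baer} together with a continuity argument, and for large balls it appeals to \cite{GG}.

Our simplification is to choose the minimax code first and the exponent second. The exponent then stays fixed while codes are compared, and the code stays fixed while the exponent is found. None of those three outside results is needed, and one never has to follow how the Huffman code changes with the exponent. This order also justifies the passage from the worst source to the best code, which \cite{BRC} makes without addressing the dependence of the exponent on the code.

\section{Minimax Redundancy Coding}\label{avg}

For a code $\ell$ and $0<\beta<\infty$, define Nath's objective and the tilted distribution by
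\begin{align*}
N_\beta(\ell)&=\frac1\beta\log\sum_i\mu_i^{1+\beta}D^{\beta\ell_i},\\
\nu_i^\circ&=\mu_i\,e^{\beta(g_i-N_\beta(\ell))}.
\end{align*}
The $\nu_i^\circ$ sum to one. Say that $\beta$ \emph{matches} $\ell$ if $\KL(\nu^\circ\|\mu)=R$, and call $\ell$ \emph{matched} if some $\beta\in(0,\infty)$ matches it.

Put $N_\infty(\ell)=\max_ig_i$, and let $A$ be the set of symbols attaining this maximum. Let $\nu^\infty$ be $\mu$ conditioned on $A$, and put
\[
R_\infty(\ell)=\KL(\nu^\infty\|\mu)=-\log\mu(A).
\]

The main result of \cite{BRC} is given in running text, under the assumption that a matching $\beta$ exists. The following statement makes explicit which code must be matched.

\begin{theorem}\label{main}
Let $R>0$.
\begin{enumerate}
\item[(a)] \emph{Worst source.} For every code $\ell$ and $0<\beta<\infty$,
\begin{equation}\label{bound}
F(\ell)-R\le G(\ell)\le R/\beta+N_\beta(\ell).
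\end{equation}
If $\beta$ matches $\ell$, both are equalities, and $\nu^\circ$ is the unique worst source for $F$ and for $G$. Otherwise the second inequality is strict.

\item[(b)] \emph{Reduction.} Suppose $\ell^*$ minimizes $F$ (respectively, $G$) and $\beta$ matches $\ell^*$. Then $\ell^*$ minimizes $N_\beta$. Moreover, every minimizer of $N_\beta$ is matched by $\beta$ and minimizes both $F$ and $G$ (respectively, $G$).

\item[(c)] \emph{Existence.} A code $\ell$ is matched if and only if $R<R_\infty(\ell)$; otherwise $G(\ell)=N_\infty(\ell)$. If $R<R_\infty(\ell^\infty)$ for some minimizer $\ell^\infty$ of $N_\infty$, then every minimizer of $G$ is matched.

\item[(d)] \emph{Small and large balls.} If $R\le-\log\max_i\mu_i$, then $F=R+G$ for all codes. If $R\ge-\log\min_i\mu_i$, then $G=N_\infty$ for all codes.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) For $\nu\in\MR$, Gibbs' inequality $\KL(\nu\|\nu^\circ)\ge0$ gives
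\begin{equation}\label{key}
\beta\bigl(\E_\nu(g)-N_\beta(\ell)\bigr)
=\sum_i\nu_i\log\frac{\nu_i^\circ}{\mu_i}
\le\KL(\nu\|\mu)\le R.
\end{equation}
Equality holds throughout exactly when $\nu=\nu^\circ$ and $\beta$ matches $\ell$. This proves the claims about $G$. The additional term $\KL(\nu\|\mu)$ in $F$ is at most $R$, and it equals $R$ at $\nu^\circ$ when $\beta$ matches $\ell$. This proves the claims about $F$.

(b) Let $W=F-R$ (respectively, $W=G$), and let $\ell$ minimize $N_\beta$. By (a),
\begin{equation}\label{chain}
\begin{split}
W(\ell^*)\le W(\ell)\le G(\ell)&\le R/\beta+N_\beta(\ell)\\
&\le R/\beta+N_\beta(\ell^*)=W(\ell^*).
\end{split}
\end{equation}
So every step is an equality. The first says that $\ell$ minimizes $W$. The second gives $G(\ell)=\min W\le\min G$. The third says that $\beta$ matches $\ell$, and the fourth that $\ell^*$ minimizes $N_\beta$.

(c) Fix $\ell$. As $\beta$ runs from $0$ to $\infty$, the tilt $\nu^\circ$ moves continuously from $\mu$ to $\nu^\infty$. Hence $R<R_\infty(\ell)$ implies that $\ell$ is matched. If $\ell$ is matched, then $\nu^\circ\ne\mu$, so $g$ is not constant; as $\nu^\circ$ has full support, $G(\ell)=\E_{\nu^\circ}(g)<N_\infty(\ell)$. If instead $R\ge R_\infty(\ell)$, then $\nu^\infty\in\MR$, so $G(\ell)=N_\infty(\ell)$. Thus
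\[
R<R_\infty(\ell)\iff\ell\text{ is matched}\iff G(\ell)<N_\infty(\ell).
\]
For the last claim, any minimizer $\ell^*$ of $G$ satisfies
\[
G(\ell^*)\le G(\ell^\infty)<N_\infty(\ell^\infty)\le N_\infty(\ell^*).
\]

(d) For the small ball, take $\nu$ attaining $G(\ell)$ and move it along a segment to the point mass at some $k\in A$. The mean of $g$ does not decrease, and the divergence ends at $-\log\mu_k\ge R$. A point of the segment with divergence exactly $R$ shows $F(\ell)\ge R+G(\ell)$, and (\ref{bound}) gives the reverse inequality. The large ball contains every point mass, so there $G(\ell)=\max_ig_i$.
\end{IEEEproof}

\medskip
At the endpoint $R=R_\infty(\ell)$, the source $\nu^\infty$ maximizes both $\KL(\nu\|\mu)$ and $\E_\nu(g)$. It is therefore a worst source for both objectives, and again $F(\ell)=R+G(\ell)$.

The proof never uses the Kraft inequality. It applies unchanged to any nonempty family of codes, for instance codes of bounded length or codes reserving words for symbols of probability zero.

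To construct the code, note that minimizing $N_\beta$ means minimizing $\sum_iw_ic^{\ell_i}$ with $w_i=\mu_i^{1+\beta}$ and $c=D^\beta>1$. Such a sum is minimized by Huffman's procedure, modified so that a merged item receives $c$ times the total weight of its parts \cite{HKT,Parker,Humblet}. This algorithm plays no role in our proofs.

The exponent can be specified without knowing $\ell^*$. By (a), (c) and $G\le N_\infty$, the value $G(\ell)$ is the minimum of $R/\beta+N_\beta(\ell)$ over $0<\beta\le\infty$, where $R/\infty=0$. Hence, for every $R>0$,
\begin{equation}\label{value}
\min_\ell G(\ell)=\min_{0<\beta\le\infty}\Bigl(\frac R\beta+\min_\ell N_\beta(\ell)\Bigr).
\end{equation}
If $\beta$ attains the right side, every minimizer of $N_\beta$ minimizes $G$. Since $F\le R+G$, such a code also minimizes $F$ whenever $\min F=R+\min G$. That equality holds if some minimizer of $F$ is matched, by (\ref{chain}), and if $R\le-\log\max_i\mu_i$, by (d).

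It remains to compare Theorem~\ref{main} with the wording of \cite{BRC}. The procedure there returns a matched exponential Huffman code. If that code is optimal, the hypothesis of (b) holds, so (b) covers every instance in which the procedure can succeed. The threshold in \cite{BRC} is $R_\infty(\ell^\infty)$, with $\ell^\infty$ the exponential Huffman code for all large $\beta$. This code minimizes $N_\infty$, so (c) supplies an exponent at every radius below that threshold.

Read literally, the text of \cite{BRC} suggests three further claims. We do not prove these, because they are false. Take $D=2$ and
\[
\mu=\frac{(a,7,7,1)}{a+15},\quad u=(1,2,3,3),\quad v=(2,2,2,2),
\]
with $a>7$. For finite $\beta$, a minimizer of $N_\beta$ has a full code tree and never gives a likelier symbol a longer word. Up to exchanging symbols $2$ and $3$, it is therefore $u$ or $v$. With $p=1+\beta$,
\begin{equation}\label{sign}
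e^{\beta N_\beta(u)}-e^{\beta N_\beta(v)}
=\frac{4^\beta-2^\beta}{(a+15)^p}\Bigl(\frac{14^p+2^p}{2}-a^p\Bigr).
\end{equation}

\emph{The reduction for $F$ can fail at and below the threshold.} Let $a=15$. By (\ref{sign}), $u$ beats $v$ for every finite $\beta$, and the threshold is $R_\infty(u)=\log(30/7)>\log4$. For the code $u$, Gibbs' inequality gives $G(u)\ge\E_\mu(g)>0$. Thus, for $\log4\le R\le\log(30/7)$,
\[
F(u)=R+G(u)>\log4\ge F(v),
\]
the last step holding because entropy is nonnegative. Neither the exponential Huffman codes nor their limit minimize $F$.

\emph{An arbitrary root need not give an optimal code.} Let $a=10$ and $\beta=1$. By (\ref{sign}), both $u$ and $v$ minimize $N_1$. Their tilts are
\[
\frac{(200,196,392,8)}{796}\quad\text{and}\quad\frac{(400,196,196,4)}{796},
\]
with divergences from $\mu$ of about $0.116$ and $0.041$. Let $R$ be the first of these divergences. Then $\beta=1$ matches $u$ but not $v$, so (a) gives $G(v)<G(u)$ and $F(v)<F(u)$. The exponent should therefore be chosen by (\ref{value}), not by root finding alone.

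\emph{A root can exist above the threshold.} For $a=14$, the code $u$ beats $v$ for every finite $\beta$, and $R_\infty(u)=\log(29/7)$. Fix $\beta$ so that the tilt of $u$ has divergence greater than $\log3$. By continuity, for $a$ slightly below $14$, the code $u$ still minimizes $N_\beta$ and is matched by $\beta$ at some $R>\log3$. But now (\ref{sign}) makes $v$ the minimizer for all large exponents, and the threshold is $R_\infty(v)=\log((a+15)/a)<\log3$. The nonexistence claim of \cite{BRC} must thus be read for a fixed code, as in (c).

\section{Maximal Minimax Redundancy Coding}\label{pointwise}

Let $\pi_k=\max_{\nu\in\MR}\nu_k$. Exchanging the two maxima in $P$, as in \cite{Shtarkov,DS}, gives
\[
P(\ell)=\max_k\,(\ell_k+\log_D\pi_k).
\]
This is the pointwise problem for known weights $\pi_k$, for which \cite{DS,Baer,GG} give algorithms.

For real lengths satisfying the Kraft inequality, summing $\pi_k\le D^{P(\ell)-\ell_k}$ gives $P(\ell)\ge\log_D\sum_i\pi_i$. Equality holds for $\ell_k=-\log_D(\pi_k/\sum_i\pi_i)$, and rounding these lengths up gives the robust Shannon code.

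The weights are found in \cite{BRC} with Lagrange multipliers. They also follow from (\ref{key}).

\begin{theorem}
Let $R>0$. If $\mu_k\ge e^{-R}$, then $\pi_k=1$. Otherwise $\pi_k$ is the unique $x\in(\mu_k,1)$ with
\begin{equation}\label{binary}
x\log\frac{x}{\mu_k}+(1-x)\log\frac{1-x}{1-\mu_k}=R.
\end{equation}
\end{theorem}

\begin{IEEEproof}
In the first case the point mass at $k$ lies in $\MR$. In the second, the left side of (\ref{binary}) runs continuously from $0$ to $-\log\mu_k>R$, so a root $x$ exists.

Inequality (\ref{key}) and its equality case hold for any real vector $g$, with $\beta^{-1}\log\E_\mu(e^{\beta g})$ in place of $N_\beta(\ell)$. Take $g$ to be the indicator of $k$, and choose $\beta>0$ so that $\nu_k^\circ=x$. The other entries of $\nu^\circ$ are proportional to those of $\mu$, so $\KL(\nu^\circ\|\mu)$ is the left side of (\ref{binary}), namely $R$. Hence $\nu^\circ$ maximizes $\E_\nu(g)=\nu_k$ over $\MR$. Every root therefore equals $\pi_k$.
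\end{IEEEproof}

\end{document}
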